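# PARALLEL REFINEMENT REVISITED: AN ELEMENTARY PROOF OF THE FACTORIZATION BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sampler that refines all coordinates of a small cell independently loses the dependence between them. The factorization theorem of Subdivision Measure Matching bounds this loss by the fourth power of the cell side times the mean squared mixed derivatives of the log-density. Its proof uses a sharp logarithmic Sobolev inequality and elliptic regularity for a Neumann eigenfunction. We give a short, self-contained proof that uses neither, under the same hypotheses and with the same constant. Taylor's formula reduces the information loss to a variance. The law of total variance then bounds the optimal Poincaré constant of the cell in terms of itself. The only functional inequality we start from is Wirtinger's. The argument also allows the factor $e^{2Gh}$ in the theorem to be replaced by $e^{Gh}$.

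## 1 INTRODUCTION

Subdivision Measure Matching (SMM) generates a point of $[0,1]^D$ one digit at a time (Anonymous, 2026). At fine levels, it saves model evaluations by drawing the next digits of all coordinates independently. Theorem 3 of that paper justifies this step: on cells of side $h$, the cost in KL divergence is $O(h^4)$, with an explicit constant. We take this as the paper's main theorem. Its reconstruction and transport bounds (Proposition 1 and Theorem 2) already have proofs of a few lines, and we do not revisit them.

The original proof has two demanding parts. To pass from entropy to variance, it takes the sharp logarithmic Sobolev inequality (LSI) on an interval, perturbs it, and tensorizes it. To bound the variance, it proves a spectral gap on rectangles. That step needs a Bochner-type identity, a first eigenfunction, Neumann $H^2$ regularity, and approximation in $H^2$.

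We replace both parts by direct calculations. This paper makes three contributions.

1. We obtain the **spectral gap from the law of total variance**. The optimal Poincaré constant $\Lambda$ of a cell satisfies $D\Lambda\le c+(D-1+\theta)\Lambda$, where $c$ is the one-coordinate constant and $\theta$ is the interaction strength. Hence $\Lambda\le c/(1-\theta)$.
2. We obtain the **entropy bound from Taylor's formula** in one variable, with no LSI.
3. We recover the **theorem at full strength**, and show that the same proof gives a smaller constant under a weaker hypothesis.

## 2 RELATED WORK

### 2.1 Dependence and Mixed Derivatives

Baptista et al. (2024) bound conditional mutual information by mixed derivatives of the log-density, assuming LSIs. SMM adapts their argument to total correlation. It combines an LSI for the product of the marginals with a Poincaré inequality for the law conditioned on one coordinate. Arnese & Lacker (2026, proof of Corollary 2.12) use the same combination for strongly log-concave laws.

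We keep their outline, from entropy to variance to mixed derivatives, but take the first step with three familiar devices from statistics. These are the variational upper bound on mutual information (see Poole et al., 2019), the normalized geometric mean as a reference density (Heskes, 1998), and the comparison of KL divergence with the squared distance between log-densities (Barron & Sheu, 1991).

### 2.2 Spectral Gaps under Weak Interaction

The inequality in our Lemma A.1 is known, and our contribution there is its proof. The criterion goes back to Helffer (1999) and Ledoux (2001, Proposition 3.1), whose argument SMM carries over to rectangles. Menz (2014, Theorem 2.3, with Otto) refines it to a covariance estimate by solving an elliptic equation. Wu (2006, Theorem 2.2) obtains a gap under Dobrushin's condition from Lipschitz contraction of the Glauber semigroup.

Wu's proof is the closest to ours, since it also works with one-coordinate conditional expectations. Gradient estimates for these operators underlie the LSI criterion of Zegarlinski (1992), and the covariance estimate we use is standard (see Otto & Reznikoff, 2007). Averaging a variance decomposition over coordinates appears in Carlen et al. (2003), within an induction on dimension. Andrieu & Power (2026) apply a Poincaré inequality to an averaged test function in order to transfer it to a Markov chain. We apply it to an averaged test function in order to bound its own optimal constant, which removes the need for a semigroup or an induction.

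## 3 METHOD

Section 3.1 fixes the notation, and Section 3.2 states the results. Section 3.3 explains the two ideas. The complete proof is in Appendix A.

### 3.1 Subdivision Representations

Fix an integer $K\ge2$. Let $Z$ have law $P$ with a positive density $q$ on $[0,1]^D$, and assume $\varphi=\log q\in C^2([0,1]^D)$. Write $Z_{-j}$ for $Z$ with coordinate $j$ removed.

**Cells and digits.** Let $B_t$ be the grid cube of side $h_t=K^{-(t-1)}$ containing $Z$. Let $A_{t,j}$ be the $t$-th base-$K$ digit of $Z_j$, and let $A_t=(A_{t,1},\dots,A_{t,D})$. The cost of drawing these digits independently is

$$
\Delta_t=\mathbb E\,\mathrm{KL}\Big(q(A_t\mid B_t)\,\Big\|\,\prod_jq(A_{t,j}\mid B_t)\Big)
=\sum_jH(A_{t,j}\mid B_t)-H(A_t\mid B_t).\tag{1}
$$

The second expression is the difference between the best log-losses of a product predictor and a joint predictor. Entropies are in nats.

**Smoothness and interaction.** We use the constants of SMM. Let $\mathsf M$ have zero diagonal and entries $\mathsf M_{jk}=\sup|\partial_j\partial_k\varphi|$ for $j\ne k$. Set

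$$
G=\max_j\sup|\partial_j\varphi|,\qquad
\kappa=\|\mathsf M\|_{\mathrm{op}},\qquad
\Omega_{\mathrm{off}}=\mathbb E\sum_j\sum_{k\ne j}|\partial_j\partial_k\varphi(Z)|^2,
$$

$$
c_h=\frac{h^2e^{2Gh}}{\pi^2},\qquad \theta_h=c_h\kappa,\qquad
C(h)=\frac{e^{4Gh}}{2\pi^4(1-\theta_h)}.\tag{2}
$$

### 3.2 Parallel Coordinate Refinement

**Theorem 1 (factorization bound; Theorem 3 of SMM).** At every level $t$ with $\theta_{h_t}<1$,

$$
\Delta_t\le\frac{c_{h_t}^2}{2(1-\theta_{h_t})}\,\Omega_{\mathrm{off}}
=C(h_t)\,h_t^4\,\Omega_{\mathrm{off}}.\tag{3}
$$

**Corollary 1.1 (smaller constant).** Put $\tilde c=h_t^2e^{Gh_t}/\pi^2$. If $\tilde c\kappa<1$, then

$$
\Delta_t\le\frac{\tilde c^{\,2}}{2(1-\tilde c\kappa)}\,\Omega_{\mathrm{off}}.\tag{4}
$$

SMM's bounds for learned marginals and accumulated error (its Eqs. (12)–(13)) use the theorem only through (3), so they follow as before.

### 3.3 Proof Strategy

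**Entropy.** An LSI compares a reference density with every other density. Here both densities live on an interval and have $G$-Lipschitz logarithms. The same is then true along the exponential family joining them, so a second-order Taylor expansion suffices.

**Variance.** Averaging a function over coordinate $i$ removes its $i$-th derivative. When we add the $D$ averages, each derivative therefore appears only $D-1$ times, and the interactions contribute at most a further $\theta$. The variance decomposition counts the function $D$ times. The difference, $1-\theta$, is the denominator in (3).

## 4 COMPARISON OF PROOFS

Table 1 lists what each proof needs beyond calculus and the basic properties of entropy.

| Step | SMM, Appendix G | This paper |
|---|---|---|
| Starting inequality | Sharp interval LSI (Ghang et al., 2014) | Wirtinger's inequality |
| Change of measure | Perturbation lemma for LSIs | Pointwise density bounds |
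| Entropy to variance | Marginal scores and LSI tensorization | Taylor's formula |
| Spectral gap | Bochner-type identity, compact Sobolev embedding, Neumann $H^2$ regularity, $H^2$ approximation | Quotient rule, Cauchy–Schwarz, law of total variance |

Table 1: Ingredients of the two proofs of (3).

One could shorten the original text by estimating the Dobrushin coefficients and citing Wu (2006) for the gap. This moves the work into Wu's resolvent estimates, semigroup limit, and spectral lemma, and it leaves the first three rows unchanged. The arguments of Ledoux and Menz differentiate the test function at least twice, which is why their adaptation to a cube involves boundary conditions and regularity. Our proof of the gap differentiates a test function once and imposes no boundary condition. Appendix A uses no result from any of these papers.

## 5 CONCLUSION

The factorization bound of SMM follows from Wirtinger's inequality, one Taylor expansion, and one linear inequality for a Poincaré constant. Removing the logarithmic Sobolev and elliptic theory costs nothing in the hypotheses or the constant.

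## A PARALLEL-REFINEMENT BOUND

Fix a cell $B=J_1\times\dots\times J_D$ of side $h=h_t$. We take it closed, since its boundary has probability zero. Write $c=c_h$ and $\theta=c\kappa<1$. Unless another law is indicated, $Z$ has law $\mu=P(\cdot\mid B)$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(\mu)$ norm.

### A.1 Variance on a Cell

**Wirtinger's inequality.** Let $R$ be a cube of side $h$ in any dimension, and let $f\in C^1(R)$ have Lebesgue average $\bar f$. For any bounded probability density $p$ on $R$,

$$
\operatorname{Var}_pf\le(\sup p)\int_R(f-\bar f)^2\le(\sup p)\,\frac{h^2}{\pi^2}\int_R|\nabla f|^2.\tag{A1}
$$

The second inequality is classical, and we recall its proof. On $[0,h]^n$, let $f_m$ be the coefficients of $f$ in the orthonormal basis proportional to $\prod_i\cos(\pi m_iz_i/h)$. Test $\partial_if$ against these functions with the $i$-th cosine replaced by a sine, which vanishes at both endpoints. Integration by parts and Bessel's inequality give $\int|\partial_if|^2\ge(\pi/h)^2\sum_mm_i^2f_m^2$. Now sum over $i$ and use $\int(f-\bar f)^2=\sum_{m\ne0}f_m^2$.

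**One coordinate.** Let $u$ be $G$-Lipschitz on an interval of length $h$. The density $p_u=e^u/\int e^u$ equals $1/h$ at some point, so

$$
a\le p_u\le b,\qquad\text{where}\quad a=\frac{e^{-Gh}}h,\quad b=\frac{e^{Gh}}h,\quad c=\frac ba\cdot\frac{h^2}{\pi^2}.\tag{A2}
$$

Let $\mathbb E_i$, $\operatorname{Var}_i$ and $\operatorname{Cov}_i$ denote conditioning on $Z_{-i}$. The conditional density of $Z_i$ has the form $p_u$. Thus (A1) and (A2) give

$$
\operatorname{Var}_if\le c\,\mathbb E_i|\partial_if|^2,\qquad f\in C^1(B).\tag{A3}
$$

**Lemma A.1 (Poincaré inequality on a cell).** Every $f\in C^1(B)$ satisfies

$$
\operatorname{Var}f\le\frac{c}{1-\theta}\,\|\nabla f\|^2.
$$

*Proof.* Put $Sf=\sum_i\mathbb E_if$ and $v_k=\|\partial_kf\|$, so that $|v|=\|\nabla f\|$. The function $\mathbb E_if=\int fe^\varphi dz_i\big/\int e^\varphi dz_i$ lies in $C^1(B)$ and does not depend on $z_i$. For $k\ne i$, the quotient rule gives

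$$
\partial_k\mathbb E_if=\mathbb E_i\partial_kf+\operatorname{Cov}_i(f,\partial_k\varphi).
$$

By Cauchy–Schwarz and (A3), applied to both $f$ and $\partial_k\varphi$, the covariance has absolute value at most $c\,\mathsf M_{ki}(\mathbb E_i|\partial_if|^2)^{1/2}$. Hence $\|\partial_k\mathbb E_if\|\le v_k+c\,\mathsf M_{ki}v_i$. Summing over $i\ne k$ and taking the Euclidean norm in $k$ yields

$$
\|\nabla Sf\|\le|(D-1)v+c\,\mathsf Mv|\le(D-1+\theta)\,\|\nabla f\|.\tag{A4}
$$

Let $\Lambda$ be the least constant such that $\operatorname{Var}g\le\Lambda\|\nabla g\|^2$ for all $g\in C^1(B)$. It is finite by (A1), because the density of $\mu$ is continuous and positive on the compact cube $B$.

The law of total variance reads $\operatorname{Var}f=\mathbb E\operatorname{Var}_if+\operatorname{Cov}(f,\mathbb E_if)$. Sum it over $i$. Then apply (A3), Cauchy–Schwarz with the definition of $\Lambda$, and (A4):

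$$
\begin{aligned}
D\operatorname{Var}f
&\le c\,\|\nabla f\|^2+\operatorname{Cov}(f,Sf)\\
&\le c\,\|\nabla f\|^2+\Lambda\,\|\nabla f\|\,\|\nabla Sf\|\\
&\le\big(c+(D-1+\theta)\Lambda\big)\,\|\nabla f\|^2.
\end{aligned}
$$

Since $f$ is arbitrary, $D\Lambda\le c+(D-1+\theta)\Lambda$. As $\Lambda$ is finite, this gives $(1-\theta)\Lambda\le c$. □

### A.2 Conditional Dependence

*Proof of Theorem 1.* For $D=1$ we have $\Delta_t=0$, so let $D\ge2$. Each digit $A_{t,j}$ is a function of $Z_j$. The chain rule and data processing for mutual information give, under $\mu$,

$$
\sum_jH(A_{t,j})-H(A_t)=\sum_jI(A_{t,j};A_{t,<j})\le\sum_jI(Z_j;Z_{-j}).\tag{A5}
$$

Fix $j$ and put $Y=Z_{-j}$. Write points of $B$ as $(s,y)$ with $s\in J_j$, and define

$$
u_y(s)=\varphi(s,y),\qquad \bar u(s)=\mathbb E\,\varphi(s,Y).
$$

Both functions are $C^1$ and $G$-Lipschitz, and $p_{u_y}$ is the density of $Z_j$ given $Y=y$. With $\mu_j$ the law of $Z_j$,

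$$
I(Z_j;Y)=\mathbb E\,\mathrm{KL}(p_{u_Y}\|p_{\bar u})-\mathrm{KL}(\mu_j\|p_{\bar u})\le\mathbb E\,\mathrm{KL}(p_{u_Y}\|p_{\bar u}).\tag{A6}
$$

For fixed $y$, let $w=\bar u-u_y$ and $\Psi(\tau)=\log\int_{J_j}e^{u_y+\tau w}$. Then $\Psi'(\tau)$ and $\Psi''(\tau)$ are the mean and variance of $w$ under $p_{u_y+\tau w}$. For $\tau\in[0,1]$, the exponent is a convex combination of $G$-Lipschitz functions, so this density is at most $b$. Taylor's formula and (A1) give, for some $\tau\in(0,1)$,

$$
\mathrm{KL}(p_{u_y}\|p_{\bar u})=\Psi(1)-\Psi(0)-\Psi'(0)=\tfrac12\Psi''(\tau)
\le\frac{bh^2}{2\pi^2}\int_{J_j}|w'(s)|^2\,ds.\tag{A7}
$$

Here $w'(s)=\mathbb E\,\partial_j\varphi(s,Y)-\partial_j\varphi(s,y)$. Averaging (A7) over the law of $Y$ and using (A6), we obtain

$$
\begin{aligned}
I(Z_j;Y)
&\le\frac{bh^2}{2\pi^2}\int_{J_j}\operatorname{Var}\big(\partial_j\varphi(s,Y)\big)\,ds\\
&\le\frac{bh^2}{2\pi^2}\cdot\frac{c}{1-\theta}\;\mathbb E\int_{J_j}\sum_{k\ne j}|\partial_k\partial_j\varphi(s,Y)|^2\,ds\\
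&\le\frac{c^2}{2(1-\theta)}\;\mathbb E\sum_{k\ne j}|\partial_k\partial_j\varphi(Z)|^2.
\end{aligned}\tag{A8}
$$

The second line applies Lemma A.1, for each fixed $s$, to the $C^1$ function $z\mapsto\partial_j\varphi(s,z_{-j})$, which does not depend on $z_j$. The third line inserts $1\le p_{u_Y}(s)/a$ into the integral and uses $c=bh^2/(a\pi^2)$.

Sum (A8) over $j$, apply (A5), and average over the cells with weights $P(B)$. By (1), the result is (3). □

### A.3 A Smaller Constant

*Proof of Corollary 1.1.* The argument above uses $a$ and $b$ only through $a\le p_u\le b$ and $c=bh^2/(a\pi^2)$. It therefore suffices to find such bounds with $b/a=e^{Gh}$. For $G=0$, (A2) already has this ratio.

Let $G>0$, and let $u$ be $G$-Lipschitz on an interval $J$ of length $h$. For $x\in J$, integrate

$$
p_u(x)e^{-G|s-x|}\le p_u(s)\le p_u(x)e^{G|s-x|}
$$

over $s\in J$. The integral of $e^{-G|s-x|}$ is smallest, and that of $e^{G|s-x|}$ is largest, when $x$ is an endpoint. Hence

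$$
\frac{G}{e^{Gh}-1}\le p_u(x)\le\frac{G}{1-e^{-Gh}}.
$$

The ratio of these bounds is $e^{Gh}$. □

## B LIMITATIONS AND FUTURE WORK

Like the original theorem, our result requires a positive density with a $C^2$ logarithm, so it does not cover the fractal targets in the SMM experiments. We do not claim that the constant in (4) is optimal. Step (A5) discards both the ordering of the coordinates and the coarseness of the digits, and retaining either may give a smaller constant.
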